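# Characteristic functions of distance matrices have logarithmic resolution on the circle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brécheteau and Verdebout compare metric measure spaces (mm spaces) through the characteristic functions of their random distance matrices. Their metric is dominated by the Gromov-Wasserstein distance and can be estimated at the parametric rate. We determine how much resolution a choice of its parameters can achieve on the circle equipped with the arc-length distance. We give two explicit densities at Gromov-Wasserstein distance of order $\varepsilon$ whose characteristic functions differ by $O(e^{-c/\varepsilon})$, simultaneously for all matrix sizes and all frequencies. Hence no choice of parameters makes the metric Hölder equivalent to the Gromov-Wasserstein distance. The example is optimal up to the constant $c$: for suitable parameters, any two probability measures on this circle at distance $\varepsilon$ are separated by at least $e^{-C/\varepsilon}$. For two-sample tests on this circle with fixed parameters and deterministic critical values, the best separation rate is $1/\log n$, whereas the Gromov-Wasserstein statistic attains $n^{-1/2}$.

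**2012 ACM Subject Classification** Nonparametric statistics, Computational geometry

**Keywords and phrases** metric measure spaces, characteristic function, Gromov-Wasserstein distance, analytic continuation, separation rate

## 1 Introduction

A dataset known through its pairwise distances can be modelled as a sample from an mm space. By Gromov's reconstruction theorem [6], such a space is determined by the laws of the distance matrices of $r$ independent points, $r\ge2$. Brécheteau and Verdebout [2] turn this into a metric by averaging the difference between the characteristic functions of these laws over sizes $r$ and frequencies $t$. They bound this metric from above by the Gromov-Wasserstein distance of Mémoli [10], and they prove that a sample of $n$ points approximates a space at the rate $n^{-1/2}$. Their experiments, which include distributions on the circle, show that the power of the resulting tests depends on the averaging weights. The geometric meaning of the parametric rate depends on a converse inequality: how small can the metric be for two spaces at Gromov-Wasserstein distance $\varepsilon$, when the weights are chosen as well as possible?

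Related work gives reasons to hope for a power of $\varepsilon$. Convergence of distance matrix laws has a geometric characterization [5], although the case $r=2$ alone does not identify a space [11]. Xu and Wu [16] show that the Wasserstein distance between the laws of $r\times r$ matrices approximates the Gromov-Wasserstein distance up to empirical Wasserstein errors. For their sliced version they obtain injectivity. Hur, Khoo and Wang [7] obtain a Hölder-type comparison for distance profiles with two reference points, under a mass growth condition. For measures on a fixed Euclidean space, the Gaussian kernel has no Hölder inverse, but slowly decaying frequency distributions restore one on suitable classes [15, 12]. Finally, two-frequency signals with many equal rotation-invariant moments are familiar in multi-reference alignment [1]. Such signals defeat matrices of bounded size. They do not by themselves defeat weights with heavy tails in $r$ and $t$, as Example 3 below shows.

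In this paper, we prove that no choice of weights gives a power of $\varepsilon$, already on the circle with the arc-length distance. We construct two densities at distance of order $\varepsilon$ whose characteristic functions agree up to $O(e^{-c/\varepsilon})$ for *every* $r$ and *every* $t$. The same pair defeats all bounded continuous translation-invariant kernels on distance matrices, and the sliced 1-Wasserstein statistics of [16]. We also construct weights that attain the resolution $e^{-C/\varepsilon}$ for all probability measures on this circle. To our knowledge, neither bound was known.

The main step is an inequality for complex densities. If a density on the circle that is bounded below receives a small *complex* multiple of $\cos 2x$, the characteristic functions of its distance matrices remain bounded by 1, although the total variation of the product measure may grow exponentially with $r$. This is similar in spirit to the dimension-free Fourier growth bounds for polynomial phases over $\mathbb F_2$ [3]. Our proof combines transfer operators with a special case of Bernstein's theorem on separately analytic functions [8].

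The paper is organized as follows. Section 2 contains the example, the main part of its proof and the matching lower bound. Section 3 gives the consequences for testing, and Section 4 lists open questions. The remaining proofs are in Appendix A.

## 2 The resolution of the metric on the circle

### 2.1 Definition of the metric

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with the arc-length distance $\mathrm d\in[0,\pi]$ and the uniform probability measure $\lambda$. We identify a probability measure $P$ on $\mathbb T$ with the mm space $(\operatorname{Supp}P,\mathrm d,P)$. For $r\ge2$ and $t\in\mathbb R^{r(r-1)/2}$, set

$$\phi_{P,r}(t)=\int_{\mathbb T^r}\exp\Big(i\sum_{j<k}t_{jk}\,\mathrm d(x_j,x_k)\Big)\,\mathrm dP^{\otimes r}(x).$$

We use the same formula when $P$ is a complex measure. The quantity studied in [2] is

$$\mathrm d_{\boldsymbol\alpha,\boldsymbol\mu,\omega}(P,Q)=\sum_{r\ge2}\alpha_r\iint|\phi_{P,r}(\rho\theta)-\phi_{Q,r}(\rho\theta)|\,\mathrm d\mu_r(\theta)\,\mathrm d\omega(\rho).$$

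We call the parameters *admissible* if $\alpha_r\geq0$ and $\sum_r r\alpha_r<\infty$, each $\mu_r$ is a probability measure on the unit sphere of $\mathbb R^{r(r-1)/2}$, and $\omega$ is a probability measure on $\mathbb R_+$ with finite mean. We call them *non-degenerate* if, in addition, every $\alpha_r$ is positive and the $\mu_r$ and $\omega$ have full support. In that case one obtains a metric on isomorphism classes [2, Proposition 3]. All choices of parameters are controlled by

$$\Delta(P,Q)=\sup_{r\ge2}\ \sup_t\ |\phi_{P,r}(t)-\phi_{Q,r}(t)|.$$

The 1-Gromov-Wasserstein distance is

$$\mathscr{GW}_1(P,Q)=\inf_{\gamma}\iint|\mathrm d(x,x')-\mathrm d(y,y')|\,\mathrm d\gamma(x,y)\,\mathrm d\gamma(x',y'),$$

where $\gamma$ ranges over the couplings of $P$ and $Q$. It is at most $2\mathscr W_1(P,gQ)$ for every isometry $g$ of $\mathbb T$, where $\mathscr W_1$ is the 1-Wasserstein distance. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

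### 2.2 One example for all choices of parameters

#### 2.2.1 The theorem

For an integer $K\ge2$, let

$$P_K^{\pm}=\Big(1+\tfrac14\cos2x\pm\tfrac14\cos2Kx\Big)\lambda .$$

Both densities take their values in $[\frac12,\frac32]$.

▶ **Theorem 1.** *On the circle with the arc-length distance, for every $K\ge2$,*

$$\frac1{192K}\le\mathscr{GW}_1(P_K^+,P_K^-)\le\frac1K\qquad\text{and}\qquad\Delta(P_K^+,P_K^-)\le5e^{-K/32}.$$

▶ **Corollary 2.** *Let $D^\pm$ be the distance matrices of $r$-samples from $P_K^\pm$, for any $r\geq 2$.*

1. *For all admissible parameters, $\mathrm d_{\boldsymbol\alpha,\boldsymbol\mu,\omega}(P_K^+,P_K^-)\le5e^{-K/32}\sum_{s}\alpha_s$.*
2. *For every continuous translation-invariant positive definite kernel bounded by 1, the maximum mean discrepancy between the laws of $D^+$ and $D^-$ is at most $5e^{-K/32}$.*
3. *If $\|t\|_1\le1$, the 1-Wasserstein distance between the laws of $\langle t,D^+\rangle$ and $\langle t,D^-\rangle$ is at most $20e^{-K/32}$.*

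The proof is in Section A.2. By point 1, an inequality $\mathrm d_{\boldsymbol\alpha,\boldsymbol\mu,\omega}\ge a\,\mathscr{GW}_1^{\,b}$ with $a,b>0$ fails for every choice of parameters. Point 3 bounds the sliced statistic of [16] with exponent $p=1$, for every matrix size and every slicing distribution. In contrast, its unsliced version converges to $\mathscr{GW}_1$ as $r\to\infty$ [16, Corollary 4.4].

The uniformity in $r$ and $t$ depends on the geometry, as the next example shows. Its proof is also in Section A.2.

▶ **Example 3.** Replace $\mathrm d$ by the chord distance $2|\sin\frac{x-y}2|$. For both distances, the distance matrices of $P_K^+$ and $P_K^-$ have the same law whenever $r<K$. For the chord distance, however, $\Delta(P_K^+,P_K^-)\ge cK^{-3}$.

#### 2.2.2 Proof of the theorem

The bounds on $\mathscr{GW}_1$ are given by Lemma 9. To bound $\Delta$, we shift the phase of the term $\cos2x$. The characteristic function is then a $\frac{2\pi}K$-periodic function of the phase. It is therefore almost constant, provided that it is bounded in a complex strip whose width does not depend on $r$ and $t$. The following proposition supplies this strip.

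▶ **Proposition 4** (Complex densities). *Let $P_0$ be a probability measure on $\mathbb T$ with $P_0\ge\frac25\lambda$. Let $u\in\mathbb R$ and $z\in\mathbb C$ with $|z|\le\frac1{125}$, and set $P=P_0+z\cos(2x+u)\lambda$. Then $|\phi_{P,r}(t)|\le1$ for all $r$ and $t$.*

**Proof.** After a rotation we may assume that $u=0$. Fix $r$ and $t$. We embed the circle in a space of paths, where two complex perturbations can be controlled separately. Both charge paths outside the circle, but their difference does not.

*Step 1: points as paths.* Let $\mathscr P$ be the set of right-continuous functions $\sigma:\mathbb R\to\{\pm1\}$ with locally finitely many jumps and with $\sigma(v+\pi)=-\sigma(v)$. We use the $\sigma$-algebra generated by the evaluations. We identify $x\in\mathbb T$ with the path equal to 1 exactly on $[x,x+\pi)+2\pi\mathbb Z$. Thus $\mathbb T$ consists of the paths with one jump modulo $\pi$. The formula

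$$\mathrm d(\sigma,\sigma')=\frac12\int_{v_0}^{v_0+\pi}\big(1-\sigma(v)\sigma'(v)\big)\,\mathrm dv\tag{1}$$

does not depend on $v_0$, and it extends the arc-length distance. For complex measures $\nu_1,\dots,\nu_r$ on $\mathscr P$, define

$$\Phi(\nu_1,\dots,\nu_r)=\int\exp\Big(i\sum_{j<k}t_{jk}\,\mathrm d(\sigma_j,\sigma_k)\Big)\,\mathrm d\nu_1(\sigma_1)\cdots\mathrm d\nu_r(\sigma_r).$$

*Step 2: splicing.* Let $f(x)=\frac\pi4(|\cos x|+|\sin x|)$, and let $\nu$ be the probability measure $f\lambda$. Fix a *cut* $\kappa\in\{0,\frac\pi2\}$. The function $W_\kappa(v)=\frac1\pi\int_\kappa^vf$ is an increasing homeomorphism from $[\kappa,\kappa+\pi]$ onto $[0,1]$. Let $U,U',V$ be uniform on $[0,1]$ and let $\epsilon$ be a uniform sign, all independent. Set

$$F(s)=\mathbf 1_{U\le s},\qquad\bar F(s)=\begin{cases}\mathbf 1_{U\le s}&\text{if }s<V,\\ \mathbf 1_{U'\le s}&\text{if }s\ge V.\end{cases}$$

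The path equal to $\epsilon(-1)^{F(W_\kappa(v))}$ on $[\kappa,\kappa+\pi]$ has law $\nu$. Let $\bar\nu_\kappa$ be the law of the path obtained with $\bar F$ in place of $F$.

If $U<V<U'$, then $\bar F$ has three jumps. This event has probability $\frac16$. Conditionally on it, the jumps of the path modulo $\pi$ are three independent points with density $f/\pi$, and the two paths with these jumps are equally likely. This conditional law $\tau$ *does not depend on $\kappa$*.

Otherwise $\bar F$ has a single jump. It is located at $U$ if $V>\max(U,U')$, at $U'$ if $V<\min(U,U')$, and at $V$ if $U'<V<U$. Its position therefore has the subprobability density

$$\frac{1-s^2}2+\Big(s-\frac{s^2}2\Big)+s(1-s)=\frac12+2s(1-s).$$

Extending $W_\kappa$ from $[\kappa,\kappa+\pi)$ by $\pi$-periodicity, we obtain

$$\bar\nu_\kappa=\tfrac16\tau+\big(\tfrac12+2W_\kappa(1-W_\kappa)\big)f\lambda .$$

On $[0,\frac\pi2)$ we have $W_0(x)=\frac14(1+\sin x-\cos x)$ and $W_{\pi/2}=W_0+\frac12$. On this interval, the density of $\bar\nu_{\pi/2}-\bar\nu_0$ is thus $(\frac12-2W_0)f=\frac\pi8\cos2x$. A translation by $\frac\pi2$ exchanges the two cuts and changes the sign of $\cos 2x$. Hence

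$$\bar\nu_{\pi/2}-\bar\nu_0=\tfrac\pi8\cos(2x)\,\lambda.\tag{2}$$

*Step 3: combining the cuts.* Put $\nu_\kappa(\zeta)=\nu+\zeta(\bar\nu_\kappa-\nu)$ for $\zeta\in\mathbb C$. Since $f\le\frac65$, we can write $P_0=\frac13\nu+\frac23\nu'$ with $\nu'$ a probability measure. Define

$$\Gamma(\zeta_1,\zeta_2)=\tfrac16\nu_0(\zeta_1)+\tfrac16\nu_{\pi/2}(\zeta_2)+\tfrac23\nu',$$

and let $\Psi(\zeta_1,\zeta_2)$ be the value of $\Phi$ when all its arguments equal $\Gamma(\zeta_1,\zeta_2)$. It is a polynomial in $(\zeta_1,\zeta_2)$.

Suppose that $|\zeta_1|\le1$ and $\zeta_2\in[0,1]$. Then $\Gamma$ is a convex combination of $\nu_0(\zeta_1)$ and a probability measure. By multilinearity and Lemma 7, $|\Psi(\zeta_1,\zeta_2)|\le1$. The same holds with the variables exchanged. By Lemma 8, it follows that $|\Psi|\le1$ when $|\zeta_1|,|\zeta_2|\le\frac18$.

Finally, (2) gives $\Gamma(-\zeta,\zeta)=P_0+\frac{\pi\zeta}{48}\cos(2x)\lambda$. Since $\frac\pi{384}>\frac1{125}$, the proposition follows. ◀

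We now bound $\Delta$. Fix $r$ and $t$, and for $w\in\mathbb C$ let

$$H(w)=\phi_{Q_w,r}(t),\qquad Q_w=\Big(1+\tfrac14\cos(2x+w)+\tfrac14\cos2Kx\Big)\lambda .$$

The function $H$ is a trigonometric polynomial of degree at most $r$. Invariance under the rotation by $\frac\pi K$ shows that $H$ is $\frac{2\pi}K$-periodic, so that $H(w)=\sum_mh_me^{imKw}$. Moreover $Q_0=P_K^+$, and $Q_{\pi/K}$ is a rotation of $P_K^-$.

Let $w=u+iy$ with $|y|\le\frac1{32}$. Then

$$\cos(2x+w)=\cosh y\,\cos(2x+u)-i\sinh y\,\sin(2x+u).$$

The real part of $Q_w$ is a probability measure larger than $\frac25\lambda$, and $\frac14|\sinh y|\le\frac1{125}$. Proposition 4 gives $|H(w)|\le1$. Computing the Fourier coefficients on the lines $y=\pm\frac1{32}$, we get $|h_m|\le q^{|m|}$ with $q=e^{-K/32}$. Therefore

$$|H(0)-H(\pi/K)|\le2\sum_{m\text{ odd}}|h_m|\le\frac{4q}{1-q^2}.$$

This is at most $5q$ if $q\le\frac25$. If $q>\frac25$, the trivial bound 2 is at most $5q$. Theorem 1 is proved.

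### 2.3 A matching lower bound

The exponent in Theorem 1 cannot be improved, even by using measures without densities.

▶ **Theorem 5.** *There exist non-degenerate admissible parameters, with $\alpha_r=2^{-r}$, and a constant $C_*$ such that, for all non-isomorphic probability measures $P,Q$ on the circle with the arc-length distance,*

$$\mathrm d_{\boldsymbol\alpha,\boldsymbol\mu,\omega}(P,Q)\ge\exp\Big(-\frac{C_*}{\mathscr{GW}_1(P,Q)}\Big).$$

The parameters are explicit. They are given with the proof in Section A.3.

Applying Theorem 1 with $K=\lfloor1/(192\varepsilon)\rfloor$, we obtain for all small $\varepsilon$

$$e^{-C/\varepsilon}\ \le\ \sup_{\boldsymbol\alpha,\boldsymbol\mu,\omega}\ \ \inf_{\mathscr{GW}_1(P,Q)\ge\varepsilon}\mathrm d_{\boldsymbol\alpha,\boldsymbol\mu,\omega}(P,Q)\ \le\ e^{-c/\varepsilon}.$$

Here the supremum is over admissible parameters with $\sum_r\alpha_r\le1$, which may depend on $\varepsilon$.

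## 3 Testing problems on the circle

Let $P_n$ and $Q_n$ be the empirical measures of independent $n$-samples from $P$ and $Q$ on $(\mathbb T,\mathrm d)$. We test whether $P$ and $Q$ are isomorphic with the statistic $T_n=\mathrm d_{\boldsymbol\alpha,\boldsymbol\mu,\omega}(P_n,Q_n)$ of [2, Section 3.1]. A small population value does not by itself imply low power, because the fluctuations of $T_n$ could differ under the two hypotheses. The first point below excludes this.

▶ **Theorem 6.** *Let $\beta\in(0,1)$ and $K_n=\lceil32\log n\rceil$.*

1. *Fix any non-degenerate admissible parameters. Then $\sqrt n\,T_n$ converges in distribution to the same atomless law under $(P,Q)=(P_{K_n}^+,P_{K_n}^+)$ and under $(P,Q)=(P_{K_n}^+,P_{K_n}^-)$. Consequently, if the $c_n$ are deterministic and the test $\{T_n>c_n\}$ has asymptotic level at most $\beta$ under the first pair, its asymptotic power under the second pair is at most $\beta$. The second pair satisfies $\mathscr{GW}_1\ge c/\log n$.*
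2. *For the parameters of Theorem 5, the test $\{T_n>6/(\beta\sqrt n)\}$ has level at most $\beta$. For $n$ large enough, depending only on $\beta$, its power is at least $1-\beta$ whenever $\mathscr{GW}_1(P,Q)\ge4C_*/\log n$.*
3. *The test $\{\mathscr{GW}_1(P_n,Q_n)>4\pi/(\beta\sqrt n)\}$ has level at most $\beta$. Its power is at least $1-\beta$ whenever $\mathscr{GW}_1(P,Q)>8\pi/(\beta\sqrt n)$.*

The proof is in Section A.4. Point 1 covers the ideal critical value, namely the exact quantile of $T_n$ under the null hypothesis. We do not analyse the subsampling calibration of [2]. The test in point 3 uses only the two distance matrices, so the loss is caused by the statistic $T_n$ and not by the observations.

## 4 Conclusion and Perspectives

On the circle with the arc-length distance, the best resolution available to the metrics of [2] is $e^{-\Theta(1/\varepsilon)}$. Estimating such a metric within $n^{-1/2}$ therefore guarantees a Gromov-Wasserstein accuracy of order $1/\log n$ and no better. The obstruction applies to every class of mm spaces containing our examples, such as the probability measures on a sphere with its geodesic distance.

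Example 3 shows that the same pair does not give this obstruction for the Euclidean distance. It remains open whether some choice of parameters gives a Hölder inverse for measures on a Euclidean ball. It would also be interesting to know whether Proposition 4 has an analogue for smooth densities on higher-dimensional spheres.

## A Proofs

### A.1 Lemmas used for Theorem 1

#### A.1.1 Lemma 7 and its proof

▶ **Lemma 7** (One cut). *Fix $\kappa\in\{0,\frac\pi2\}$. Suppose that each $\nu_j$, $1\le j\le r$, is either a probability measure on $\mathscr P$ or equal to $\nu_\kappa(\zeta_j)$ with $|\zeta_j|\le1$. Then $|\Phi(\nu_1,\dots,\nu_r)|\le1$.*

**Proof.** Let $n\ge2$ and $v_a=W_\kappa^{-1}(a/n)$ for $0\le a\le n$. Replace the integral (1) by its Riemann sum at these points. These sums converge for every pair of paths. By dominated convergence, it suffices to prove the bound for the discretized integrand. This integrand has the form $\prod_aG_a(\sigma_1(v_a),\dots,\sigma_r(v_a))$ with $|G_a|=1$.

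Fix the paths whose laws are probability measures, and fix the signs $\epsilon$ of the remaining $\ell$ paths. Let $m$ and $\bar m$ be the laws of $(F(a/n))_{a}$ and $(\bar F(a/n))_{a}$ on $\{0,1\}^{n+1}$. It is enough to show that, for arbitrary functions $g_a:\{0,1\}^\ell\to\mathbb C$ bounded by 1,

$$\Big|\int\prod_{a=0}^ng_a(b_{1,a},\dots,b_{\ell,a})\,\mathrm dm_1(b_1)\cdots\mathrm dm_\ell(b_\ell)\Big|\le1\tag{3}$$

when $m_j=m+\zeta_j(\bar m-m)$.

The sequence $(F(a/n))_a$ is a Markov chain whose marginal $B_a$ is the Bernoulli law with parameter $a/n$. Let $T_a:L^2(B_{a+1})\to L^2(B_a)$ be its transition operator, and let $\Pi_a$ map $g$ to the constant $\int g\,\mathrm dB_{a+1}$. The operator $T_a-\Pi_a$ vanishes on constants and takes its values in the centred functions. It is zero for $a=0$ and $a=n-1$. For the other $a$, its norm is the correlation $\varrho_a$ between $F(a/n)$ and $F((a+1)/n)$, and

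$$\varrho_a^2=\frac{a(n-a-1)}{(a+1)(n-a)}=1-\frac n{(a+1)(n-a)}\le\Big(\frac{n-1}{n+1}\Big)^2 .$$

For $|z|\le2$ we have $|1-z/n|\,\varrho_a\le\frac{(n+2)(n-1)}{n(n+1)}<1$. Hence

$$T_a(z)=\Pi_a+(1-z/n)(T_a-\Pi_a)$$

is a contraction. Let $m(z)$ be the complex measure on $\{0,1\}^{n+1}$ defined as the law of a chain started at 0 with the transition matrices $T_a(z)$.

If $m_j=m(z_j)$ with $|z_j|\le2$, the integral in (3) equals

$$\langle 1,\ g_0\mathbf T_0\,g_1\mathbf T_1\cdots\mathbf T_{n-1}\,g_n\rangle,\qquad\mathbf T_a=\bigotimes_{j=1}^\ell T_a(z_j).$$

Tensor products of Hilbert space contractions are contractions, and so are the multiplications by the $g_a$. Thus (3) holds for these measures.

The map $z\mapsto m(z)$ is polynomial, and $m(0)=m$. Replacing a single $T_a$ by $\Pi_a$ gives the law of $(\bar F(a'/n))_{a'}$ conditionally on $V\in(\frac an,\frac{a+1}n]$. Therefore $m'(0)=\bar m-m$. For $|\zeta|\le1$, Fejér's averaging formula gives

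$$m+\zeta(\bar m-m)=\frac1{2\pi}\int_0^{2\pi}m(2e^{is})\big(1+\operatorname{Re}(\zeta e^{-is})\big)\,\mathrm ds .$$

The weight is non-negative and has mean 1. Averaging in each of the $\ell$ variables proves (3). ◀

#### A.1.2 Lemma 8 and its proof

The following is an explicit case of Bernstein's cross theorem [8].

▶ **Lemma 8.** *Let $\Psi$ be a polynomial on $\mathbb C^2$. Suppose that $|\Psi|\le1$ whenever one variable is in $[0,1]$ and the other is in the closed unit disc. Then $|\Psi(\zeta_1,\zeta_2)|\le1$ for $|\zeta_1|,|\zeta_2|\le\frac18$.*

**Proof.** Let $\chi(w)=(1-\cos w)/8$, and let $y_0>0$ satisfy $\cosh y_0=2$. Then $\chi(\mathbb R)\subset[0,1]$. Since $\cosh2y_0=7$, we also have $|\chi(w)|\le1$ for $|\operatorname{Im}w|\le2y_0$.

Write $\zeta_j=\chi(u_j+iy_j)$ with $u_j\in\mathbb R$ and $y_j\ge0$. The identity $|\cos w-1|+|\cos w+1|=2\cosh(\operatorname{Im}w)$ gives $2\cosh y_j\le1+3$, so $y_j\le y_0$. The entire function

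$$s\mapsto\Psi\big(\chi(u_1+s),\,\chi(u_2+i(y_1+y_2)-s)\big)$$

is $2\pi$-periodic. It is bounded by 1 on the lines $\operatorname{Im}s=0$ and $\operatorname{Im}s=y_1+y_2$. By the maximum principle it is bounded by 1 at $s=iy_1$, where it equals $\Psi(\zeta_1,\zeta_2)$. ◀

#### A.1.3 Lemma 9 and its proof

▶ **Lemma 9.** *For $K\ge2$, we have $\frac1{192K}\le\mathscr{GW}_1(P_K^+,P_K^-)\le\frac1K$.*

**Proof.** The distribution functions of $P_K^\pm$ on $[0,2\pi]$ differ by $\sin(2Kx)/(8\pi K)$. Hence $\mathscr W_1(P_K^+,P_K^-)\le\frac1{4K}$, which gives the upper bound.

For the lower bound we use local distributions of distances, as in [10]. Given a coupling $\gamma$, set

$$\delta(x,y)=\int|\mathrm d(x,x')-\mathrm d(y,y')|\,\mathrm d\gamma(x',y').$$

The integrals of $\cos(2\mathrm d(x,\cdot))$ and $\cos(2K\mathrm d(x,\cdot))$ against $P_K^\pm$ are $\frac18\cos2x$ and $\pm\frac18\cos2Kx$. Since $s\mapsto\cos ks$ is $k$-Lipschitz,

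$$|\cos2x-\cos2y|\le16\,\delta(x,y),\qquad|\cos2Kx+\cos2Ky|\le16K\delta(x,y).$$

We have $|\sin2x|\le|\sin(x+y)|+|\sin(x-y)|$ and $|\sin Ks|\le\min(1,K|\sin s|)$. Writing differences of cosines as products, we deduce that

$$|\sin2x|\,|\cos2Kx-\cos2Ky|\le2K|\cos2x-\cos2y| .$$

The last two displays give $2|\sin2x\cos2Kx|\le48K\delta(x,y)$. We integrate against $\gamma$ and use $P_K^+\ge\frac12\lambda$ to obtain

$$48K\int\delta\,\mathrm d\gamma\ge\int\sin^2(2x)\cos^2(2Kx)\,\mathrm d\lambda=\frac14 .\qquad◀$$

### A.2 Proofs of Corollary 2 and Example 3

Point 1 of the corollary is immediate. For point 2, Bochner's theorem expresses the squared discrepancy as the integral of $|\phi_{P_K^+,r}-\phi_{P_K^-,r}|^2$ against a measure of mass at most 1.

For point 3, the two random variables take their values in $[-\pi,\pi]$. Let $J$ be the difference of their distribution functions, and let $W=\int|J|$ be their Wasserstein distance. At frequency $s$, their characteristic functions differ by at most $\min(\Delta,|s|W)$. The Cauchy-Schwarz inequality and Plancherel's formula give

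$$W^2\le2\pi\int J^2\le\int_{\mathbb R}\min(\Delta^2/s^2,W^2)\,\mathrm ds=4\Delta W.$$

Thus $W\le4\Delta$.

We turn to Example 3. For either distance, the function $H$ of Section 2.2.2 has degree at most $r$ and period $2\pi/K$. It is constant when $r<K$, so the two laws coincide.

For the chord distance, the expansion $2|\sin\frac u2|=\frac4\pi-\frac8\pi\sum_{k\geq1}\frac{\cos ku}{4k^2-1}$ shows that the mean distance from $x$ under $P_K^\pm$ is

$$e^\pm(x)=\frac4\pi-\frac{\cos2x}{15\pi}\mp\frac{\cos2Kx}{\pi(16K^2-1)} .$$

Take $t_{1j}=1/(r-1)$ for $j\ge2$, with all other entries zero, and let $r\to\infty$. The inequality $W\le4\Delta$ still applies. By the law of large numbers, the laws of $e^\pm(X^\pm)$, with $X^\pm\sim P_K^\pm$, are at Wasserstein distance at most $4\Delta$.

The function $e^+$ is minimal at 0. For every $x$, either $\cos2Kx\ge0$ or $\cos2x\le\cos\frac\pi{2K}$. In both cases $e^-(x)\ge e^+(0)+c_1K^{-2}$, for an absolute constant $c_1>0$. Since $(e^+)''$ is bounded uniformly in $K$, we have $e^+\le e^+(0)+\frac12c_1K^{-2}$ on a set of $P_K^+$-measure at least $c/K$. The Wasserstein distance is therefore at least $cK^{-3}$.

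### A.3 Proof of Theorem 5

Let $E_r$ be the set of pairs of the form $\{1,j\}$ or $\{j,j+1\}$ in $\{1,\dots,r\}$, so that $|E_r|\le2r$. For an integer vector $t$ supported on $E_r$, put $h(t)=\prod_{e\in E_r}(1+|t_e|)$. We take $\alpha_r=2^{-r}$, and

$$\mu_r=\frac12\sum_{t\ne0}3^{-|E_r|}h(t)^{-2}\,\delta_{t/\|t\|_2}+\mu_r',\qquad\omega=\sum_{j\ge1}\frac1{4j^2}\,\delta_{\sqrt j}+\omega' .$$

The first sum is over such integer vectors. Both sums have mass at most $\frac12$. The measures $\mu_r'$ and $\omega'$ are the multiples of the uniform and standard exponential distributions that make the total masses 1. These parameters are admissible and non-degenerate.

Write $\delta=\mathrm d_{\boldsymbol\alpha,\boldsymbol\mu,\omega}(P,Q)$. Since $\|t\|_2\le h(t)$, every integer vector $t$ supported on $E_r$ satisfies

$$|\phi_{P,r}(t)-\phi_{Q,r}(t)|\le8\cdot18^r\,h(t)^6\,\delta.\tag{4}$$

We first deduce from (4) that the isometry-invariant moments of $P$ and $Q$ are close. We then build a polynomial in these moments that separates $P$ from $Q$. We write $\hat P(k)=\int e^{-ikx}\,\mathrm dP(x)$, and $g$ denotes a Haar-distributed isometry of $\mathbb T$.

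#### A.3.1 Lemma 10 and its proof

▶ **Lemma 10.** *For all non-zero integers $k_1,\dots,k_m$,*

$$\Big|\mathbb E\prod_{j=1}^m\widehat{gP}(k_j)-\mathbb E\prod_{j=1}^m\widehat{gQ}(k_j)\Big|\le\delta^{1/28}\prod_{j=1}^m\big(C|k_j|^{1/4}\big).$$

**Proof.** Both expectations vanish unless $\sum_jk_j=0$. In that case the first one equals $\mathbb E\cos(\sum_jk_ju_j)$, where $u_j=X_j-X_0$ and $X_0,\dots,X_m$ is a sample from $P$.

Expand this cosine as a signed sum, over the subsets $S$ of even size, of the products $\prod_{j\in S}\sin k_ju_j\prod_{j\notin S}\cos k_ju_j$. Group the elements of $S$ in pairs, and use the identities

$$\cos ku_j=\cos\big(k\,\mathrm d(X_0,X_j)\big),\qquad\sin ku=\sin u\sum_{l=0}^{k-1}\cos\big((k-1-2l)u\big)\quad(k\ge1),$$

$$\sin u_j\sin u_l=\cos\mathrm d(X_j,X_l)-\cos\mathrm d(X_0,X_j)\cos\mathrm d(X_0,X_l).$$

For each $S$, relabel the points so that $X_0$ comes first and paired points are consecutive. The corresponding expectation is then a linear combination of values $\phi_{P,m+1}(t)$, where $t$ is an integer vector supported on $E_{m+1}$ and $h(t)\le4^m\prod_j|k_j|$. The coefficients do not depend on $P$, and their absolute values sum to at most $2^m\prod_j|k_j|$.

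By (4), the difference in the statement is at most $C^m\delta\prod_j|k_j|^7$. It is also at most 2. The geometric mean of these two bounds, with weights $\frac1{28}$ and $\frac{27}{28}$, gives the result. ◀

#### A.3.2 Lemma 11 and its proof

Set $\varepsilon=\mathscr{GW}_1(P,Q)/4\in(0,1)$. For an integer $M\ge1$, define the isometry-invariant seminorm

$$\|\xi\|^2=\sum_{0<|k|\le M}|\hat\xi(k)|^2/k^2 .$$

By Jackson's theorem [4, Chapter 7], there is an absolute constant $C_0\geq1$ such that every 1-Lipschitz function on $\mathbb T$ is uniformly within $C_0/(2M)$ of a 1-Lipschitz trigonometric polynomial of degree at most $M$. One may take its convolution with the Jackson kernel. Kantorovich duality and Parseval's identity then give $\mathscr W_1(P,gQ)\le C_0/M+\|P-gQ\|$. We fix $M=\lceil C_0/\varepsilon\rceil$, so that $\|P-gQ\|\ge\varepsilon$ for every $g$.

By symmetry, assume that $\|Q\|\le\|P\|$. Set

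$$R=2\|P\|,\qquad A^2=\sum_{0<|k|\le M}|\hat P(k)|^2,\qquad S_P=\|P-gP\|,\qquad S_Q=\|P-gQ\| .$$

Then

$$0\le S_P\le R,\qquad\varepsilon\le S_Q\le R\le4,\qquad\varepsilon/2\le A\le\sqrt{2M}.$$

▶ **Lemma 11.** *For $0\le s\le\varepsilon$, we have $\mathbb P(S_P\le s)\ge s/(2\pi A)$. For $s\ge\varepsilon$, we have $\mathbb P(S_Q\le s)\le CR^{-3}(s/\varepsilon)^2\,\varepsilon/A$.*

**Proof.** Let $\mathrm r_u$ be the rotation by $u$, and let $I_s=\{u:\|P-\mathrm r_uP\|\le s\}$. We have

$$\|P-\mathrm r_uP\|\le A|u|\ \text{ for all }u,\qquad\|P-\mathrm r_uP\|\ge\tfrac2\pi A|u|\ \text{ for }|u|\le\pi/M.\tag{5}$$

The first inequality gives the first claim, since $g$ is a rotation with probability $\frac12$.

If two isometries $g_0$ and $\mathrm r_ug_0$ both satisfy $S_Q\le s$, then $u\in I_{2s}$ by the triangle inequality. Applying this in each component of the isometry group gives $\mathbb P(S_Q\le s)\le\lambda(I_{2s})$. It remains to bound $\lambda(I_s)$ for $s\ge\varepsilon$.

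The frequencies $|k|>\lceil16/R^2\rceil$ contribute at most $R^2/8$ to $\|P\|^2=R^2/4$. Hence some $k$ with $1\le k\le\min(M,32/R^2)$ satisfies $|\hat P(k)|\ge R/6$. For $u\in I_s$ we have $|e^{iku}-1|\le6ks/R$, so $u$ is within $3\pi s/R$ of $\frac{2\pi}k\mathbb Z$. Thus $I_s$ is covered by at most $k(1+6sM/R)$ arcs of length $\pi/M$. By (5), its intersection with each of these arcs has diameter at most $\pi s/A$. We conclude that

$$\lambda(I_s)\le\frac{32}{R^2}\Big(1+\frac{6sM}R\Big)\frac s{2A}\le CR^{-3}\Big(\frac s\varepsilon\Big)^2\frac\varepsilon A .\qquad◀$$

#### A.3.3 End of the proof

Consider the polynomial

$$\sum_{0<|k|\le M}k^{-2}\big(\hat P(k)-\xi_k\big)\big(\hat P(-k)-\xi_{-k}\big).$$

It equals $S_P^2$ at $\xi_k=\widehat{gP}(k)$, and $S_Q^2$ at $\xi_k=\widehat{gQ}(k)$. Give the variable $\xi_k$ the weight $C|k|^{1/4}$ of Lemma 10. The weighted sum of the absolute values of the coefficients is bounded by an absolute constant, because $\sum_k|k|^{-3/2}<\infty$. This weighted norm is submultiplicative, so Lemma 10 yields

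$$|\mathbb ES_P^{2j}-\mathbb ES_Q^{2j}|\le C^j\delta^{1/28}\qquad(j\ge1).\tag{6}$$

Choose an odd integer $m\in[2R/\varepsilon,4R/\varepsilon]$, and let $p(x)=\sin(m\arcsin x)/(mx)$. Up to sign, $mxp(x)$ is the Chebyshev polynomial of degree $m$. So $p$ is an even polynomial, and the absolute values of its coefficients sum to at most $3^m$. On $(0,1]$ it satisfies $|p(x)|\le1/(mx)$ and $p(x)\ge1-2m^2x^2$. The last inequality holds because $p(\sin u)$ is the average of the $\cos((m-1-2l)u)$ for $0\le l<m$.

For an integer $L\ge2$, set $\Theta(s)=p(s/R)^{2L}\ge0$. Then $\Theta(s)\ge\frac12$ for $0\le s\le\varepsilon/(12L)$, and $\Theta(s)\le(\varepsilon/2s)^{2L}$ for $\varepsilon\le s\le R$. Lemma 11 gives

$$\mathbb E\Theta(S_P)\ge\frac\varepsilon{48\pi LA},\qquad\mathbb E\Theta(S_Q)\le\sum_{j\ge1}4^{-Lj}\,\mathbb P(S_Q\le2^j\varepsilon)\le CR^{-3}4^{-L}\frac\varepsilon A .$$

Take $L=\lceil C_1\log(8/R)\rceil$, with $C_1$ a large absolute constant. The second bound is then at most half of the first. Since $A\le C\varepsilon^{-1/2}$ and $R\ge\varepsilon$, we get

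$$\mathbb E\Theta(S_P)-\mathbb E\Theta(S_Q)\ge c\,\varepsilon^3 .$$

On the other hand, $\Theta$ is a polynomial in $s^2/R^2$ of degree at most $mL$, and the absolute values of its coefficients sum to at most $3^{2mL}$. By (6), the same difference is at most

$$(C/R)^{2mL}\,\delta^{1/28}\le\exp\Big(\frac{CR\log^2(8/R)}\varepsilon\Big)\delta^{1/28}\le e^{C/\varepsilon}\delta^{1/28},$$

because $R\log^2(8/R)$ is bounded on $(0,4]$. Comparing the two estimates gives $\delta\ge e^{-C/\varepsilon}$, which proves Theorem 5.

### A.4 Proof of Theorem 6

Let $\Lambda$ be the measure on pairs $(r,t)$ whose $r$th component is $\alpha_r$ times the law of $\rho\theta$ under $\omega\otimes\mu_r$. Then $\int r\,\mathrm d\Lambda<\infty$, and $\mathrm d_{\boldsymbol\alpha,\boldsymbol\mu,\omega}(P,Q)=\|\phi_P-\phi_Q\|_{L^1(\Lambda)}$. Write $Z_n^P=\sqrt n(\phi_{P_n}-\phi_P)$.

Fix $(r,t)$, and let $G$ be the symmetrization of the integrand defining $\phi_{P,r}(t)$. It is Lipschitz and bounded by 1. Set

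$$\psi_P(x)=r\Big(\int G(x,\cdot)\,\mathrm dP^{\otimes(r-1)}-\phi_{P,r}(t)\Big).$$

We use three standard bounds for U-statistics with a kernel bounded by 1 [13, Sections 5.2 and 5.3]. First, $\mathbb E|\psi_P(X)|^2\le r$. Second, for $n\geq r$ the U-statistic with kernel $G$ has variance at most $r/n$. Third, the centred U-statistic differs from $\frac1n\sum_j\psi_P(X_j)$ by at most $C_r/n$ in $L^2$, where $C_r$ depends only on $r$.

The U-statistic differs from $\phi_{P_n,r}(t)$ by at most $r^2/n$, which accounts for the tuples with a repeated index. Using the trivial bound $|Z_n^P|\le2\sqrt n$ when $r^2\ge n$, we obtain, uniformly in $P$ and $t$,

$$\mathbb E|Z_n^P(r,t)|\le2r,\qquad\mathbb E\Big|Z_n^P(r,t)-\frac1{\sqrt n}\sum_{j=1}^n\psi_P(X_j)\Big|\le\min\Big(3r,\frac{C_r'}{\sqrt n}\Big).\tag{7}$$

*Point 1.* Let $P^{(n)}$ be $P_{K_n}^+$ or $P_{K_n}^-$. It converges weakly to $P^\infty=(1+\frac14\cos2x)\lambda$. Couple $X\sim P^{(n)}$ and $X'\sim P^\infty$ so that $\mathbb E\,\mathrm d(X,X')\to0$. For each $(r,t)$, the quantity $\mathbb E|\psi_{P^{(n)}}(X)-\psi_{P^\infty}(X')|^2$ tends to 0 and is at most $4r$.

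Take independent copies $(X_j,X_j')$ of this pair. By (7) and dominated convergence,

$$\mathbb E\Big\|Z_n^{P^{(n)}}-\frac1{\sqrt n}\sum_{j=1}^n\psi_{P^\infty}(X_j')\Big\|_{L^1(\Lambda)}\to0 .$$

Since $\mathbb E\|\psi_{P^\infty}(X')\|_{L^2(\Lambda)}^2\le\int r\,\mathrm d\Lambda<\infty$, the central limit theorem in the separable Hilbert space $L^2(\Lambda)$ applies [9, Chapter 10]. Hence $Z_n^{P^{(n)}}$ converges in distribution in $L^1(\Lambda)$ to a centred Gaussian vector $Z$, which is the same for both signs.

The vector $Z$ is not identically zero. Indeed, for $r=2$ and $t=\pm2$, the real part of $\psi_{P^\infty}(x)$ is $\frac14\cos2x$ plus a constant. Its variance remains positive for nearby $t$, and these frequencies have positive $\Lambda$-measure.

By Corollary 2, $\sqrt n\,\mathrm d_{\boldsymbol\alpha,\boldsymbol\mu,\omega}(P_{K_n}^+,P_{K_n}^-)\to0$. Under both pairs, $\sqrt n\,T_n$ therefore converges in distribution to $\|Z-Z'\|_{L^1(\Lambda)}$, where $Z'$ is an independent copy of $Z$.

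By Tsirelson's theorem [14], the law of the norm of a Gaussian vector has no atom, except possibly at the left endpoint of its support. For a centred Gaussian vector in a separable Banach space this endpoint is 0, and it carries no mass unless the vector is identically zero. The limit law is thus atomless. Both distribution functions of $\sqrt n\,T_n$ converge uniformly to that of the limit, so the two rejection probabilities differ by $o(1)$ for any sequence $c_n$. The lower bound on $\mathscr{GW}_1$ is Lemma 9.

*Point 2.* Here $\sum_rr\alpha_r=\frac32$, so (7) gives

$$\mathbb E|T_n-\mathrm d_{\boldsymbol\alpha,\boldsymbol\mu,\omega}(P,Q)|\le6/\sqrt n .$$

By Markov's inequality, the level is at most $\beta$, and the power is at least $1-\beta$ when $\mathrm d_{\boldsymbol\alpha,\boldsymbol\mu,\omega}(P,Q)>12/(\beta\sqrt n)$. Under the stated separation, Theorem 5 gives $\mathrm d_{\boldsymbol\alpha,\boldsymbol\mu,\omega}(P,Q)\ge n^{-1/4}$, which suffices for large $n$.

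*Point 3.* At each point of $[0,2\pi]$, the empirical distribution function has standard deviation at most $1/(2\sqrt n)$. Integrating gives $\mathbb E\mathscr W_1(P,P_n)\le\pi/\sqrt n$. Hence

$$\mathbb E|\mathscr{GW}_1(P_n,Q_n)-\mathscr{GW}_1(P,Q)|\le4\pi/\sqrt n,$$

and Markov's inequality gives both claims. ◀
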